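# A Short Proof of Automatic Subdifferentiation for Programs with Linear Branches

Claude

*Autonomous unpublished manuscript*

**Abstract:** Park proved that a randomized variant of reverse-mode automatic differentiation almost surely returns a Clarke subgradient of a program with analytic pieces and linear branches, provided that every primitive function is continuous and has finitely many pieces, all reachable. We give a short, self-contained proof. All possible runs of the algorithm agree on the derivative in the sampled direction, and at least one of them returns a limit of gradients. A random direction separates the finitely many candidate outputs, so all runs return that limit. The proof uses only elementary calculus. It also shows that continuously differentiable pieces suffice, with the other assumptions unchanged, and that the bad directions lie in finitely many hyperplanes.

**Keywords:** automatic differentiation; Clarke subdifferential; piecewise smooth function

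**MSC:** 68W40; 49J52

## 1. Introduction

Reverse-mode automatic differentiation (AD) evaluates the gradient of a smooth scalar program at a cost comparable to that of running it [1,2]. Branches spoil its correctness. Differentiating the executed branches can give a vector outside the Clarke subdifferential, even when the program computes a smooth function [3].

Kakade and Lee [3] repaired this for piecewise polynomial programs satisfying a constraint qualification. They choose branches using the derivative in one random direction, and then run the usual backward pass. Park [4] treated continuous primitive functions with linear branches and finitely many reachable analytic pieces. His main theorem says that the output is almost surely a Clarke subgradient, however the remaining ties are broken.

Both proofs follow the program along a ray from the input and track full gradients through every primitive function. Park's proof uses eight lemmas, two genericity conditions on the direction, an auxiliary algorithm, and the theorem on zero sets of analytic functions.

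In this work, we prove Park's theorem by tracking a single directional derivative. For *every* direction, we show that:

- all runs of the algorithm compute the same derivative in that direction (Lemma 2);
- some run returns a limit of gradients of the target function (Lemma 3).

Randomness enters once, at the end: a generic linear functional is injective on a finite set. The whole argument is in Section 4 and invokes no result from non-smooth analysis. It needs only $C^1$ pieces, an extension proposed as future work in [4, Section 6]. We do not treat nonlinear branches, which [3] allows under its qualification.

### Related Works

**Selecting branches by directional derivatives:** This idea goes back to Griewank [5]. Khan and Barton [6] and Griewank [7] use directional information to compute limiting Jacobians, including the *conically active* ones. The randomized method is due to [3], and the version studied here to [4]. Our Lemma 1 is essentially Lemma 6 of [4], which we reprove. Our Lemma 2 replaces Lemma 8 of [4], which compares full gradients, by a much weaker statement.

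**Piecewise smooth functions:** Scholtes [8, Chapter 4] shows that piecewise $C^1$ functions are locally Lipschitz and directionally differentiable. He also describes their directional derivatives and Clarke subdifferentials through *essentially active* pieces. Lemma 3 borrows the idea behind that description, namely that the interiors of a finite closed cover have dense union. Another route to Park's theorem would combine this theory with the chain rule for directional derivatives [9]. Comparing two runs directly lets us avoid both: we never need the target function to be Lipschitz or directionally differentiable.

**Gradients of execution paths:** Hückelheim, Larson, and Menickelly [10] study the finite set of gradients obtained by locking branches, and note that it can be strictly larger than the set of limiting gradients. Traoré [11] shows that the piecewise gradient of a continuous piecewise $C^1$ function is a selection of a conservative field, although it need not be a Clarke subgradient.

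## 2. Problem Setup

### 2.1. Notations

We mostly keep the notation of [4]. Let $[n]=\{1,\dots,n\}$. For a finite sequence $p$, let $\operatorname{len}(p)$ be its length and $p_{:j}=(p_1,\dots,p_{j-1})$. For $f:\mathbb R^n\to\mathbb R$, let $\partial^B f(w)$ be the set of all limits $\lim_k\nabla f(u_k)$, where $u_k\to w$ and $f$ is differentiable at each $u_k$. The Clarke subdifferential is
$$\partial^c f(w)=\operatorname{conv}\partial^B f(w).$$

### 2.2. Programs with Branches

Put $N=n+m$. On an input $u\in\mathbb R^n$, a program $P$ computes
$$v_i(u)=u_i\quad(i\le n),\qquad v_i(u)=F_i\big(v_{pa(i)}(u)\big)\quad(n<i\le N),$$
and returns the *target function* $v_N(u)$. Here, $pa(i)\subseteq[i-1]$ has $d_i$ elements, and $v_{pa(i)}$ is the vector of the corresponding variables.

Each *primitive function* $F_i:\mathbb R^{d_i}\to\mathbb R$ is given by a finite binary tree, whose nodes are labeled by sequences of signs $\pm1$. Evaluation at $x$ starts at the empty sequence. At an internal node $q$, it appends $1$ if $\phi_{i,q}(x)>c_{i,q}$ and appends $-1$ otherwise. At a leaf $p$, it returns $f_{i,p}(x)$.

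### 2.3. Pieces of Programs

Let $\Gamma_i$ be the set of leaves of $F_i$, and let $\mathcal X_{i,p}$ be the set of points $x$ whose evaluation ends at the leaf $p$. A *path* is an element $\gamma$ of the finite set $\Gamma=\prod_{i=n+1}^N\Gamma_i$. Locking the branches according to $\gamma$ gives a branch-free program, defined on all of $\mathbb R^n$:
$$v_{i,\gamma}(u)=u_i\quad(i\le n),\qquad v_{i,\gamma}(u)=f_{i,\gamma_i}\big(v_{pa(i),\gamma}(u)\big)\quad(n<i\le N).$$

### 2.4. Reverse-Mode Automatic Differentiation

**Algorithm 1** (backward pass; Algorithm 2 in [4]). The inputs are a path $\gamma$ and the values $v_i=v_{i,\gamma}(w)$.

1. Set $(gv_1,\dots,gv_N)=(0,\dots,0,1)$.
2. For $i=N,\dots,n+1$, add $gv_i\cdot\nabla f_{i,\gamma_i}(v_{pa(i)})$ to $gv_{pa(i)}$.
3. Return $(gv_1,\dots,gv_n)$.

When the pieces are differentiable, the output is
$$g_\gamma:=\nabla v_{N,\gamma}(w).$$
Indeed, the identity $g_\gamma=\sum_{j\le i}gv_j\nabla v_{j,\gamma}(w)$ holds initially with $i=N$. By the chain rule, iteration $i$ turns it into the same identity for $i-1$. The case $i=n$ is the claim.

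## 3. Efficient Automatic Subdifferentiation

### 3.1. Assumptions on Primitive Functions

**Assumption 1.** *Each $F_i$ is continuous, and each test $\phi_{i,q}$ is linear. For each leaf $p\in\Gamma_i$, the set $\mathcal X_{i,p}$ is nonempty and $f_{i,p}$ is $C^1$ on $\mathbb R^{d_i}$.*

These are the hypotheses of [4], with "analytic" weakened to "$C^1$". They make every $v_{i,\gamma}$ a $C^1$ function on $\mathbb R^n$.

### 3.2. Intuition Behind the Proof

The algorithm carries a derivative in a direction $\delta$ along with each value. It consults that derivative when a test is tied, and chooses freely if the tie persists.

Two examples from [3], both at $w=0$, show the effect of this freedom. For $\operatorname{ReLU}(w^2)$, the tie persists for every $\delta$, but both paths have gradient $0$. For $\operatorname{ReLU}(w)-\operatorname{ReLU}(-w)$ with $\delta=0$, all four paths are possible, and their gradients $0,1,1,2$ disagree. In both examples, the possible gradients have the same inner product with $\delta$. We will see that this always holds. Two runs can therefore disagree only if $\delta$ is orthogonal to one of finitely many nonzero vectors.

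### 3.3. Forward Pass for Efficient Automatic Subdifferentiation

**Algorithm 2** (forward pass; Algorithm 3 in [4]). The inputs are $P$ and $w\in\mathbb R^n$.

1. Draw a standard Gaussian $\delta\in\mathbb R^n$. Set $(v_i,dv_i)=(w_i,\delta_i)$ for $i\le n$.
2. For $i=n+1,\dots,N$, do the following.
   - Descend the tree of $F_i$ from its root. At an internal node $q$, consider the pair
     $$y=\phi_{i,q}(v_{pa(i)})-c_{i,q},\qquad dy=\phi_{i,q}(dv_{pa(i)}).$$
     Append the sign of the first nonzero entry of $(y,dy)$. If both vanish, append either sign.
   - On reaching a leaf $p$, set $\gamma_i=p$, $v_i=f_{i,p}(v_{pa(i)})$, and $dv_i=\langle\nabla f_{i,p}(v_{pa(i)}),dv_{pa(i)}\rangle$.
3. Return $\gamma$ and $(v_1,\dots,v_N)$.

**Theorem 1.** *Under Assumption 1, for every $w\in\mathbb R^n$ and every way of making the free choices, Algorithm 2 followed by Algorithm 1 almost surely returns an element of $\partial^Bv_N(w)\subseteq\partial^cv_N(w)$.*

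Since analytic functions are $C^1$, this contains Theorem 1 of [4].

### 3.4. Computational Cost

The algorithm is unchanged, so Park's cost bound still applies. We record it for completeness. An addition, a multiplication, a comparison, and a scalar Gaussian sample each cost one unit, and memory access is free. Evaluating a function $f$ costs $\operatorname{cost}(f)\ge1$. For $p\in\Gamma_i$, put
$$T_{i,p}=\sum_{j=1}^{\operatorname{len}(p)}\operatorname{cost}(\phi_{i,p_{:j}}),\qquad b_{i,p}=\operatorname{cost}(f_{i,p})+\operatorname{len}(p)+T_{i,p},$$
$$a_{i,p}=\operatorname{cost}(f_{i,p})+2\operatorname{cost}(\nabla f_{i,p})+4d_i+4\operatorname{len}(p)+2T_{i,p}.$$

**Theorem 2** ([4, Theorem 2])**.** *If $\operatorname{cost}(P(w))\ge n$, then the two passes together cost at most $\kappa\cdot\operatorname{cost}(P(w))$, where*
$$\kappa=1+\max_{n<i\le N}\frac{\max_{p\in\Gamma_i}a_{i,p}}{\min_{p\in\Gamma_i}b_{i,p}}.$$

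In particular, $\kappa$ is bounded independently of $n$ when the primitive functions come from a fixed finite library.

## 4. Proof of Theorem 1

Assumption 1 is in force throughout this section. Fix $w$, and define
$$\mathcal H=\bigcup_{\beta,\gamma\in\Gamma:\ g_\beta\ne g_\gamma}\{\delta\in\mathbb R^n:\langle g_\beta-g_\gamma,\delta\rangle=0\}.$$
This is a finite union of hyperplanes, so a Gaussian vector avoids it almost surely. Theorem 1 thus follows from a deterministic statement.

**Theorem 3.** *If $\delta\notin\mathcal H$, then all runs of Algorithm 2 with direction $\delta$, followed by Algorithm 1, return the same vector. This vector belongs to $\partial^Bv_N(w)$.*

### 4.1. Additional Notations

Fix any $\delta\in\mathbb R^n$. The *constraints* of a leaf $p\in\Gamma_i$ are the affine functions
$$\ell_j(x)=p_j\big(\phi_{i,p_{:j}}(x)-c_{i,p_{:j}}\big),\qquad j\in[\operatorname{len}(p)].$$
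The set $\mathcal X_{i,p}$ is defined by $\ell_j>0$ when $p_j=1$ and $\ell_j\ge0$ when $p_j=-1$. Let $\mathcal C_{i,p}\supseteq\mathcal X_{i,p}$ be the closed polyhedron on which all $\ell_j\ge0$.

Write $dv_{i,\gamma}=\langle\nabla v_{i,\gamma}(w),\delta\rangle$. Call a path $\gamma$ *admissible* if, for each $i>n$,
$$v_{pa(i),\gamma}(w)+t\,dv_{pa(i),\gamma}\in\mathcal C_{i,\gamma_i}\quad\text{for all sufficiently small }t\ge0.\tag{1}$$

This condition restates the branching rule. By the chain rule, a run that follows $\gamma$ stores the numbers $v_{i,\gamma}(w)$ and $dv_{i,\gamma}$. At a node, it may append a sign $s$ exactly when $s(y+t\,dy)\ge0$ for all small $t\ge0$. By the linearity of the test, $s(y+t\,dy)$ is the value of the corresponding constraint at the point in (1). Hence, *the admissible paths are exactly those that Algorithm 2 can return.*

### 4.2. Technical Lemma

**Lemma 1.** *$F_i=f_{i,p}$ on $\mathcal C_{i,p}$.*

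**Proof of Lemma 1.** Take $x\in\mathcal C_{i,p}$ and $z\in\mathcal X_{i,p}$, and put $x_t=(1-t)x+tz$ for $0<t\le1$. Each constraint satisfies $\ell_j(x_t)\ge t\,\ell_j(z)$. Thus $x_t\in\mathcal X_{i,p}$, and $F_i(x_t)=f_{i,p}(x_t)$. Let $t\downarrow0$ and use continuity. ∎

### 4.3. Key Lemmas

**Lemma 2.** *If $\beta$ and $\gamma$ are admissible, then $\langle g_\beta,\delta\rangle=\langle g_\gamma,\delta\rangle$.*

**Proof of Lemma 2.** We show by induction on $i$ that $v_{i,\beta}(w)=v_{i,\gamma}(w)$ and $dv_{i,\beta}=dv_{i,\gamma}$. The case $i=N$ gives the lemma.

For $i\le n$, there is nothing to prove. For $i>n$, the induction hypothesis says that the two paths supply $F_i$ with the same argument $x$ and the same derivative $dx$. By (1) and Lemma 1,
$$f_{i,\beta_i}(x+t\,dx)=F_i(x+t\,dx)=f_{i,\gamma_i}(x+t\,dx)$$
for all small $t\ge0$. Comparing the values and right derivatives at $t=0$ gives the two equalities. ∎

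**Lemma 3.** *Some admissible path $\beta$ satisfies $g_\beta\in\partial^Bv_N(w)$.*

**Proof of Lemma 3.** Consider the closed sets
$$\mathcal K_\gamma=\{u\in\mathbb R^n: v_{pa(i),\gamma}(u)\in\mathcal C_{i,\gamma_i}\text{ for all }i>n\},\qquad\gamma\in\Gamma.$$
They cover $\mathbb R^n$, since the path $\gamma$ that $P$ executes at $u$ has $u\in\mathcal K_\gamma$. By Lemma 1 and induction on $i$, we have $v_i=v_{i,\gamma}$ on $\mathcal K_\gamma$.

For each integer $k\ge1$, take the open ball with center $w+\delta/k$ and radius $1/k^2$. Choose a point $u_k$ of this ball that lies in the fewest sets $\mathcal K_\gamma$. By closedness, points near $u_k$ lie in no additional set, and so by minimality they lie in exactly the same sets. Hence, $u_k$ is interior to some $\mathcal K_\gamma$.

Since $\Gamma$ is finite, a single path $\beta$ has $u_k\in\operatorname{int}\mathcal K_\beta$ for infinitely many $k$. All limits below are taken along these $k$. As $v_N=v_{N,\beta}$ near $u_k$, the target function is differentiable there, and
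$$\nabla v_N(u_k)=\nabla v_{N,\beta}(u_k)\longrightarrow g_\beta.$$
Thus $g_\beta\in\partial^Bv_N(w)$.

To check admissibility, let $\ell$ be a constraint of a leaf $\beta_i$, and put $h=\ell\circ v_{pa(i),\beta}$. Since $\ell$ is affine, its value at the point in (1) is
$$h(w)+t\langle\nabla h(w),\delta\rangle.$$
We have $h(u_k)\ge0$, so $h(w)\ge0$. If $h(w)=0$, then $u_k=w+\delta/k+o(1/k)$ gives
$$\langle\nabla h(w),\delta\rangle=\lim_k k\,h(u_k)\ge0.$$
In either case, the value is nonnegative for all small $t\ge0$. There are finitely many constraints, so $\beta$ satisfies (1). ∎

### 4.4. Proof of Theorem 3

Let $\beta$ be the path from Lemma 3. Any run follows an admissible path $\gamma$ and returns $g_\gamma$. Lemma 2 gives $\langle g_\gamma-g_\beta,\delta\rangle=0$. Since $\delta\notin\mathcal H$, we conclude that $g_\gamma=g_\beta\in\partial^Bv_N(w)$. ∎

## 5. Proof of Theorem 2

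This is the count from [4]. Suppose that the forward pass reaches the leaf $p$ of $F_i$. Each node on the way needs two evaluations of its test and at most four comparisons. The leaf needs $f_{i,p}$, its gradient, and at most $2d_i$ arithmetic operations. The backward pass needs the gradient and $2d_i$ further operations. The total for $F_i$ is therefore at most $a_{i,p}$.

Evaluating $P(w)$ spends at least $\min_{p'\in\Gamma_i}b_{i,p'}$ on $F_i$. Summing over $i$ bounds the work on primitive functions by $(\kappa-1)\operatorname{cost}(P(w))$. Sampling $\delta$ adds $n\le\operatorname{cost}(P(w))$. ∎

## 6. Conclusions

We proved Park's theorem by comparing runs in one direction and then using the finiteness of the set of paths. For continuous primitive functions with linear branches and finitely many reachable $C^1$ pieces, the algorithm returns a limit of gradients for every direction outside a finite union of hyperplanes.

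Allowing the points $u_k$ to leave the ray is what removes the need for analyticity. The proof in [4] shows that an initial open segment of a generic ray lies in the interior of one piece, and this fails for $C^1$ pieces. For example, let $h(u)=\|u\|^3\sin(1/\|u\|)$ with $h(0)=0$. Then $h$ is $C^1$, but every ray from the origin meets points of non-differentiability of $|h|$ arbitrarily close to the origin. Theorem 1 nevertheless applies to $|h|$. Extending the argument to qualified nonlinear branches and to programs with loops is left for future work.
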